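# A sharp underestimation law for high intrinsic dimensionality estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** Estimators of the intrinsic dimensionality (id) that use distances between neighboring points return values that are too small when the id is high. A common remedy measures the error on a reference shape, such as the hypersphere, and transfers it to the data. To justify this, one must know how the error depends on the shape.

We prove a sharp inequality that bounds the slope of the Gaussian kernel sum for every distribution on $\mathbb R^d$, including every finite dataset. To reach a fraction $\delta$ of the true dimension, the slope requires at least $\big(e^{\delta}(2-\delta)^2/(4-4\delta)\big)^{d/2}$ points, however they are placed and weighted. Random points on the sphere attain this exponent, and the bound extends to curved manifolds with a controlled error. Among log-concave distributions, the ball has asymptotically the least biased correlation dimension. Finally, on every log-concave distribution, the standard nearest neighbor estimators return $O(\sqrt{d\log N})$ from $N\le e^{d/2}$ samples.

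**Keywords** Intrinsic dimensionality estimation · Correlation dimension · Entropic optimal transport · Log-concave distributions

## 1 Introduction

The id of a dataset counts its degrees of freedom, and most dimensionality reduction methods need it as an input. Geometric estimators read it from the growth of the number of neighbors with the radius. They work well in low dimension, but lose accuracy quickly as the id increases.

Rozza et al. (2012) attribute this failure to the fact that a point is almost never near the center of its neighbors. Their estimator $\mathtt{MiND}_{\mathtt{KL}}$ compensates by comparing the data with samples of the same size drawn from unit balls. They leave a formal description of the bias to future work. Their approach raises two questions. How much underestimation is forced by the dimension $d$ and the sample size $N$ alone? And why should the ball be the right reference for data of unknown shape?

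We answer in terms of the function

$$h(\alpha)=\frac{2\rho}{1+\rho},\qquad \rho=\sqrt{1-e^{-2\alpha}}. \tag{1}$$

* For every distribution on $\mathbb R^d$ and every bandwidth, the Gaussian kernel slope is at most $d\,h(I/d)$, where $I$ is the mutual information between neighbors (Theorem 1). Isotropic Gaussians give equality.
* This determines the exact exponential rate of the smallest dataset on which the slope can reach $\delta d$ (Theorem 2). The bound extends to manifolds (Theorem 3).
* For every log-concave distribution, the correlation integral at level $e^{-R}$ has slope at most $(1+o(1))\,d\,h(R/d)$ as $R,d\to\infty$ (Theorem 4). The ball attains this value when $R$ is proportional to $d$.
* For every log-concave distribution, whatever its covariance, the pooled MLE, $\mathtt{MiND}_{\mathtt{MLk}}$ with fixed $k$, and the base IDEA algorithm return $O(\sqrt{d\log N})$ (Theorem 5 and Corollary 1).

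Earlier results are reviewed in Sect. 2. The main inequality is proved in Sect. 3 and applied to the sample size in Sect. 4. Sections 5 and 6 treat the correlation dimension and the nearest neighbor estimators. The bounds are evaluated in Sect. 7, and Sect. 8 lists what remains open.

## 2 Related works

The correlation dimension (CD) of Grassberger and Procaccia (1983) is the log-log slope of the fraction of close pairs. Coifman et al. (2008) and Berry and Harlim (2016) use a Gaussian kernel sum in its place. Ratios of nearest neighbor distances underlie the MLE of Levina and Bickel (2005), its pooled form (MacKay and Ghahramani 2005), and the estimators of Rozza et al. (2012).

The closest predecessor of our results is the argument of Eckmann and Ruelle (1992). It limits CD to order $\log N$, assuming that a power law holds over a fixed range of scales. Smith (1988) derives exponential sample requirements from the cube. The corrections of Camastra and Vinciarelli (2002), Ceruti et al. (2012) and Erba et al. (2019) also rest on particular shapes.

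Recent analyses of the bias keep the dimension fixed. Dutta et al. (2026) expand it at small radius and show that its leading term is negative for the pooled fixed-radius estimator. Capelli (2026) derives a large-sample scaling for two-neighbor estimates. Block et al. (2021) and Andersson (2025) give finite sample guarantees under regularity assumptions. Our bounds are limitations that hold uniformly in the dimension and the shape.

Theorem 1 can be read as an inequality for entropic optimal transport from a measure to itself. Zou et al. (2026) show that, at fixed variance, the Gaussian needs the most information to reach a prescribed self-correlation. Aras and Courtade (2022) prove Gaussian comparisons at fixed differential entropies. Theorem 1 is a lower bound on information that involves neither the variance nor the differential entropy, so it applies to finite datasets at every scale.

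Several of our tools are borrowed. Conditioning on a noisy midpoint uses the Markov property of Schrödinger bridges (Léonard 2014), and its use in Sect. 4.2 is a form of the localization of Eldan (2013). Differentiation in the regularization parameter is studied by Conforti and Tamanini (2021). Our differential inequality is modeled on the concavity of entropy power (Costa 1985; Villani 2000).

## 3 An inequality for kernel estimators

Logarithms are natural, $\mathrm{KL}$ denotes relative entropy, and $C$ denotes absolute constants. The function $h$ is an increasing, strictly concave bijection from $[0,\infty)$ to $[0,1)$, and $h(\alpha)/\sqrt\alpha$ decreases from $\sqrt8$. The inverse of $h$ is

$$\varphi(\delta)=-\tfrac12\log(1-\rho^2),\qquad \rho=\frac{\delta}{2-\delta}.$$

### 3.1 Theoretical results

Let $a$ be a probability measure on $\mathbb R^d$, and let $\theta>0$ be the inverse squared bandwidth. The kernel sum is

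$$Z(\theta)=\iint e^{-\theta|x-y|^2/2}\,a(dx)\,a(dy).$$

For a weighted dataset, this is the sum over all pairs, diagonal included. A *kernel pair* is a random pair $(X,Y)$ with law $Z^{-1}e^{-\theta|x-y|^2/2}a(dx)a(dy)$. Put

$$s=-2\,\frac{\partial\log Z}{\partial\log\theta}=\theta\,\mathbb E|X-Y|^2,\qquad I=I(X;Y).$$

The slope $s$ is the kernel estimate of the id.

We will repeatedly observe a noisy midpoint $W=(X+Y)/2+G/(2\sqrt t)$, where $G$ is an independent standard Gaussian vector. By the identity

$$e^{-t|x-y|^2/2}\,e^{-2t|w-(x+y)/2|^2}=e^{-t|x-w|^2}e^{-t|y-w|^2}, \tag{2}$$

conditioning on $W$ lowers $\theta$ by $t$ and changes the weights. In particular, $X$ and $Y$ are independent given $W$ when $t=\theta$. Comparison with the Gaussian law of the same variance centered at $Y$ gives

$$I(X;W\mid Y)\le \tfrac t2\,\mathbb E|X-Y|^2. \tag{3}$$

We begin with finite datasets.

**Lemma 1** *Let $a$ have finite support. Then $\delta=s/d<1$. With $\rho=\delta/(2-\delta)$, every variable of the form $H=g(X)+g(Y)-|X-Y|^2/2$ satisfies*

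$$\theta^2\,\mathbb EH^2\ge \frac{d\rho^2}{1+\rho^2}.$$

*Proof* Rescale so that $\theta=1$, and take $W=(X+Y+G)/2$. By (2), given $W=w$, the points $X,Y$ are independent with common law proportional to $e^{-|x-w|^2}a(dx)$. Let $m(w)$ and $\Sigma(w)$ be its mean and covariance, so that $\nabla m=2\Sigma$. Set

$$\xi=X-m(W),\qquad \zeta=Y-m(W),\qquad u=2(W-m(W)).$$

Then $G=u-\xi-\zeta$ and $s=2\,\mathbb E\operatorname{tr}\Sigma$. Consequently

$$\mathbb E\langle G,u\rangle=\mathbb E|u|^2=d-s.$$

This is positive because $m$ is bounded and $W$ is not. Hence $\delta<1$.

Put $\kappa=1+\rho$, so that $\delta=2\rho/\kappa$. Write $\Sigma=(\rho/\kappa)\mathrm{Id}+\Sigma_0$ and $\Delta=\mathbb E\operatorname{tr}\Sigma_0^2$, and note that $\mathbb E\operatorname{tr}\Sigma_0=0$.

We test $H$ against two variables. The first is $T=\langle\xi,\zeta\rangle$, which is orthogonal to all square integrable functions of $(W,X)$ and of $(W,Y)$. Since $H-T$ is a sum of such functions,

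$$\mathbb E[HT]=\mathbb ET^2=\mathbb E\operatorname{tr}\Sigma^2=d\rho^2/\kappa^2+\Delta=:S.$$

For the second, regard $v=G-\kappa u$ as a function of $G$ with $X,Y$ fixed, and put $B=\langle G,v\rangle-\operatorname{div}v$. We have

$$\nabla v=\mathrm{Id}-\kappa(\mathrm{Id}-2\Sigma)=\rho\,\mathrm{Id}+2\kappa\Sigma_0,$$

$$\mathbb E|v|^2=d-(2\kappa-\kappa^2)(d-s)=d(2\rho-\rho^2).$$

Gaussian integration by parts gives $\mathbb E[B\mid X,Y]=0$, hence $\mathbb E[HB]=0$. It also gives

$$\mathbb EB^2=\mathbb E|v|^2+\mathbb E\operatorname{tr}\big((\nabla v)^2\big)=2\rho d+4\kappa^2\Delta.$$

Expanding $G=u-\xi-\zeta$ shows that $B-2T$ is a sum of functions of $(W,X)$ and of $(W,Y)$. Thus $\mathbb E[TB]=2S$.

Let $\beta=\rho/(1+\rho^2)$ and $\gamma=1+2\beta=\kappa^2/(1+\rho^2)$. Expanding $\mathbb E(H-\gamma T+\beta B)^2\ge0$ yields

$$\mathbb EH^2\ge\gamma^2S-\beta^2\,\mathbb EB^2=\frac{d\rho^2}{1+\rho^2}+\frac{\kappa^2(\kappa^2-4\rho^2)}{(1+\rho^2)^2}\,\Delta.$$

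The last term is nonnegative because $\kappa\ge2\rho$. □

We now vary the bandwidth while keeping the law of $X$ fixed.

**Theorem 1** *For every probability measure $a$ on $\mathbb R^d$ and every $\theta>0$,*

$$s\le d\,h(I/d). \tag{4}$$

*If $a$ is an isotropic Gaussian, equality holds for all $\theta$.*

*Proof* Suppose first that $a$ has support $\{x_1,\dots,x_N\}$, and let $\nu_i=P(X=x_i)>0$. For $t\ge0$, minimize over $f\in\mathbb R^N$ the function

$$\sum_{i,j}e^{f_i+f_j-t|x_i-x_j|^2/2}-2\sum_i\nu_if_i.$$

The diagonal terms make it coercive, with positive definite Hessian. Its minimizer $f(t)$ is therefore unique and smooth in $t$. The matrix

$$\pi^t_{ij}=e^{f_i(t)+f_j(t)-t|x_i-x_j|^2/2}$$

has row and column sums $\nu$, and is the law of a kernel pair with parameter $t$. By uniqueness, $\pi^0=\nu\otimes\nu$ and $\pi^\theta$ is the given law.

Define $I,\delta,\rho$ from $\pi^t$, and put $H=\partial_t\log\pi^t$. This variable has the form required in Lemma 1. Since the marginals are fixed, $\mathbb E[H\mid X]=\mathbb E[H\mid Y]=0$. It follows that

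$$\partial_t\,\mathbb E|X-Y|^2=\mathbb E\big[H|X-Y|^2\big]=-2\,\mathbb EH^2,\qquad I'=t\,\mathbb EH^2.$$

With $V=t^2\mathbb EH^2/d$, these identities read $t\delta'=\delta-2V$ and $tI'=dV$. Using $\varphi'(\delta)=\rho(1+\rho)/(2-2\rho)$ and Lemma 1, we obtain

$$t\,\partial_t\big(I/d-\varphi(\delta)\big)=V-\varphi'(\delta)(\delta-2V)=\frac{(1+\rho^2)V-\rho^2}{1-\rho}\ge0.$$

Both $I$ and $\delta$ vanish at $t=0$. Hence $I\ge d\varphi(\delta)$ at $t=\theta$, which is (4).

For general $a$, put $z(x)=\int e^{-\theta|x-y|^2/2}a(dy)$. Then

$$I=-\log Z-\frac s2-2\int\frac zZ\log\frac zZ\,da.$$

Approximate $a$ weakly by finitely supported measures. The quantities $Z$ and $sZ$ converge, being integrals of bounded continuous functions. The functions $z$ converge uniformly, because the kernels are uniformly bounded and Lipschitz. Thus $I$ converges, and (4) passes to the limit.

If $a$ is an isotropic Gaussian, the coordinate pairs of $(X,Y)$ are independent Gaussian pairs, with variance $\sigma^2$ and correlation $\rho$ satisfying $\theta\sigma^2=\rho/(1-\rho^2)$. Then $s=2\rho d/(1+\rho)$ and $I=-\frac d2\log(1-\rho^2)$, so equality holds. □

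### 3.2 A one-sided corrected estimator

For a dataset with at least two distinct points, $s$ and $I$ are positive and can be computed from the pairwise distances. Define $\hat d$ by

$$s=\hat d\,h(I/\hat d).$$

The right side increases continuously from $0$ to $\infty$ with $\hat d$, so the solution is unique. By Theorem 1, data in a $d$-dimensional affine subspace always give

$$s<\hat d\le d.$$

This holds deterministically, so $\hat d$ may be maximized over bandwidths and weights without risk of overestimation. For an isotropic Gaussian population, $\hat d=d$ at every bandwidth.

## 4 Considerations about the sample size

Put $\Psi(\delta)=\varphi(\delta)+\delta/2$, which is increasing and convex. Inequality (4) is equivalent to

$$s\le d\,\Psi^{-1}\!\left(\frac{I+s/2}{d}\right). \tag{5}$$

### 4.1 Linearly embedded datasets

**Theorem 2** *Let $0<\delta<1$. If $N$ weighted points in $\mathbb R^d$ give $s\ge\delta d$ at some bandwidth, then*

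$$N\ge e^{d\Psi(\delta)}=\left(\frac{e^\delta(2-\delta)^2}{4(1-\delta)}\right)^{d/2}.$$

*Conversely, for fixed $\delta$ and $d\to\infty$, there are sets of $e^{d\Psi(\delta)+o(d)}$ equally weighted points that give $s\ge\delta d$ at some bandwidth.*

*Proof* The law $\pi$ of the kernel pair and its marginal $\nu$ satisfy

$$\pi_{ij}=\sqrt{\pi_{ii}\pi_{jj}}\;e^{-\theta|x_i-x_j|^2/2},\qquad \pi_{ii}\le\nu_i. \tag{6}$$

Therefore, in any dimension,

$$I+\frac s2=\sum_i\nu_i\log\frac{\pi_{ii}}{\nu_i^2}\le\sum_i\nu_i\log\frac1{\nu_i}\le\log N. \tag{7}$$

Together with (5), this proves the first claim.

For the converse, let $\omega$ be uniform on the sphere of radius $\sqrt d$. The cosine $t$ of the angle between two independent points has density proportional to $(1-t^2)^{(d-3)/2}$. Laplace's method gives

$$-\frac1d\log Z_\omega(\theta)\longrightarrow F(\theta)=\min_{|t|<1}\Big[\theta(1-t)-\tfrac12\log(1-t^2)\Big].$$

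The minimizer $\rho$ solves $\theta=\rho/(1-\rho^2)$. Hence $\delta(\theta):=2\theta F'(\theta)=2\rho/(1+\rho)$ increases from $0$ to $1$, and $F(\theta)=\Psi(\delta(\theta))$.

Fix $\theta_1<\theta_2$ with $\delta(\theta_1)>\delta$. Let $a$ be the empirical measure of $N=\lceil1/Z_\omega(\theta_2)\rceil$ independent points drawn from $\omega$. Since $\mathbb EZ_a\le Z_\omega+1/N$, some realization has $Z_a(\theta_2)\le2Z_\omega(\theta_2)$.

The kernel is positive definite and its integral against $\omega$ is constant on the sphere. Evaluating its quadratic form at $a-\omega$ therefore gives $Z_a(\theta_1)\ge Z_\omega(\theta_1)$. By the mean value theorem, at some $\theta\in(\theta_1,\theta_2)$,

$$s=\frac{2\log\big(Z_a(\theta_1)/Z_a(\theta_2)\big)}{\log(\theta_2/\theta_1)}\ge d\,\delta(\theta_1)-o(d).$$

Since $\log N=d\Psi(\delta(\theta_2))+o(d)$, it remains to let $\delta(\theta_2)$ decrease to $\delta$. □

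Inequality (7) alone gives $s\le2\log N$, a bound of the Eckmann–Ruelle type. The term $\varphi$ is the additional cost of approaching the true dimension, and it diverges as $\delta\to1$.

### 4.2 Non-linearly embedded manifolds

Now let $x_1,\dots,x_N\in\mathbb R^D$, with $N\ge2$. Suppose there are $d$-dimensional subspaces $\mathcal T_i$ such that

$$\operatorname{dist}(x_j-x_i,\mathcal T_i)\le\frac{|x_j-x_i|^2}{2\tau}\qquad\text{for all }i,j. \tag{8}$$

The tangent spaces of a $d$-dimensional submanifold of reach at least $\tau$ have this property (Federer 1959, Theorem 4.18).

**Theorem 3** *Assume (8), and put $\eta=\big(\log N/(\theta\tau^2)\big)^{1/3}$. For all weights,*

$$s\le d\,\Psi^{-1}\!\left(\frac{I+s/2}{d}\right)+C\eta\log N\le d\,\Psi^{-1}\!\left(\frac{\log N}{d}\right)+C\eta\log N.$$

*Proof* The second inequality follows from (7). Since $s\le2\log N$, we may assume $\eta<1$.

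Let $M=(X+Y)/2$, $W_1=M+G/(2\sqrt{\eta\theta})$ and $\theta'=(1-\eta)\theta$. Given $W_1$, draw an independent copy $(X',Y')$ of $(X,Y)$, with midpoint $M'$. Let $P$ be the projection onto the subspace attached to $X'$. With a new Gaussian vector $G'$, set

$$W_2=P^\perp\big(M+G'/(2\sqrt{\theta'})\big),\qquad Q=(W_1,X',W_2).$$

Two applications of (2) show that, given $Q$, the pair $(PX,PY)$ is a kernel pair in dimension $d$ with parameter $\theta'$. Its average slope $\bar s=\theta'\mathbb E|P(X-Y)|^2$ satisfies

$$s-\bar s=\eta s+\theta'\,\mathbb E|P^\perp(X-Y)|^2.$$

Apply (3) to $W_1$ and to $W_2$. The chain rule gives

$$I(X;Y\mid Q)\le I+I(X;Q\mid Y)\le I+(s-\bar s)/2.$$

Now apply (5) conditionally on $Q$. Data processing and the concavity of $\Psi^{-1}$ yield $\bar s\le d\Psi^{-1}((I+s/2)/d)$.

It remains to bound $s-\bar s$. By (6),

$$\mathbb Ee^{\theta|X-Y|^2/2}=\Big(\sum_i\sqrt{\pi_{ii}}\Big)^2\le N.$$

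The midpoint takes at most $N^2$ values $b$, with probabilities $p_b$. If $g_b$ is the density of $W_1$ given $M=b$, then

$$\Pr(M=b,M'=b')=\int\frac{p_bg_b\,p_{b'}g_{b'}}{\sum_cp_cg_c}\le\sqrt{p_bp_{b'}}\int\sqrt{g_bg_{b'}}=\sqrt{p_bp_{b'}}\,e^{-\eta\theta|b-b'|^2/2}.$$

Thus $\mathbb Ee^{\eta\theta|M-M'|^2/2}\le N^2$. The two exponential bounds and the triangle inequality give $\mathbb E|X-X'|^4\le C(\log N)^2/(\eta\theta)^2$. By (8), $\mathbb E|P^\perp(X-Y)|^2\le\mathbb E|X-X'|^4/\tau^2$. Hence

$$s-\bar s\le2\eta\log N+\frac{C(\log N)^2}{\eta^2\theta\tau^2}=(2+C)\,\eta\log N.\qquad\square$$

By (7), the mean squared distance between neighbors is at most $2\log N/\theta$. When this quantity is small compared with $\tau^2$, the exponent of Theorem 2 persists, in any ambient dimension.

## 5 The correlation dimension estimator

Estimators with a sharp cutoff need an assumption on the distribution. For example, on a slightly smoothed set of simplex vertices almost all distances are nearly equal, and the slope can be arbitrarily large.

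From now on, $\mu$ has a log-concave density on $\mathbb R^d$. This includes all nondegenerate Gaussians and the uniform law on any convex body. The correlation integral is

$$\mathcal C(r)=(\mu\otimes\mu)\{|x-y|\le r\}.$$

Marginals of log-concave functions are log-concave (Prékopa 1973), so $\log\mathcal C(r)$ and $\log\mu(B(x,r))$ are concave in $r$. Being nondecreasing, they are also concave in $r^2/2$. Their derivatives are taken from the left.

**Lemma 2** *Let $U\ge0$ have a continuous log-concave distribution function $F$ under a law $P$. Suppose that $F(u_0)\ge e^{-R}$ and $(\log F)'(u_0)=\theta_0>0$. For $0<\eta<1$ and $0<\theta\le(1-\eta)\theta_0$, the law $P_\theta\propto e^{-\theta U}P$ satisfies*

$$\theta(u_0-\mathbb E_\theta U)\le1/\eta,\qquad \mathrm{KL}(P_\theta\|P)+\theta\,\mathbb E_\theta U\le R+\theta u_0.$$

*In particular, $\mathrm{KL}(P_\theta\|P)\le R+1/\eta$.*

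*Proof* Under $P_\theta$, add to $U$ an independent exponential variable of mean $1/\theta$. The sum has density proportional to $F(u)e^{-\theta u}$, whose logarithmic derivative is at least $\theta_0-\theta$ for $u\le u_0$. Its expected shortfall below $u_0$ is therefore at most $1/(\theta_0-\theta)$. This gives

$$\theta(u_0-\mathbb E_\theta U)\le1+\frac{\theta}{\theta_0-\theta}\le\frac1\eta.$$

The left side of the second inequality equals $-\log\mathbb Ee^{-\theta U}$, and $\mathbb Ee^{-\theta U}\ge e^{-R-\theta u_0}$. □

**Theorem 4** *Suppose that $\mathcal C(r)=e^{-R}$, with $R,d\ge4$. Put $\eta=\min(R,d)^{-1/2}$. Then*

$$s_{\rm CD}:=\frac{r\,\mathcal C'(r)}{\mathcal C(r)}\le(1+9\eta)\,d\,h(R/d).$$

*Proof* Apply Lemma 2 with $P=\mu\otimes\mu$, $U=|X-Y|^2/2$, $u_0=r^2/2$ and $\theta=(1-\eta)s_{\rm CD}/r^2$. The tilted law is a kernel pair with

$$s\ge(1-\eta)s_{\rm CD}-2/\eta,\qquad I\le\mathrm{KL}(P_\theta\|P)\le(1+\eta)R.$$

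Theorem 1 and the concavity of $h$ give

$$(1-\eta)s_{\rm CD}\le(1+\eta)\,d\,h(R/d)+2/\eta.$$

Moreover, $d\,h(R/d)\ge h(1)/\eta^2$ and $h(1)>0.96$. The claim follows because $(1+3.1\eta)/(1-\eta)\le1+9\eta$ for $\eta\le1/2$. □

A sample of $N$ points resolves only levels with $R\le2\log N$. At these levels the bound is at most $4(1+9\eta)\sqrt{d\log N}$.

Theorem 4 also justifies calibration. Since $h(\alpha)/\sqrt\alpha$ decreases, the solution of $s_{\rm CD}=\hat d\,h(R/\hat d)$ satisfies $\hat d\le(1+9\eta)^2d$ for every log-concave distribution. We show in Sect. 7 that this equation is the limiting calibration curve of the ball.

## 6 Estimators based on kNN normalized distances

Nearest neighbor estimators give all centers equal weight, so a center and its neighbors have different laws. Theorem 1 no longer applies, but the midpoint argument can be adapted.

### 6.1 Theoretical results

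We use the slicing theorem of Klartag and Lehec (2025) in its equivalent form for densities (Ball 1988; Klartag 2006): *there is an absolute constant $L$ such that every log-concave density on $\mathbb R^j$ with identity covariance is bounded by $L^j$.*

Let $\Lambda$ be the covariance of $\mu$, and put $c_0=(2\pi e^3L^2)^{-1}$.

**Lemma 3** *If $\nu$ has covariance $\Sigma$, then at most $\mathrm{KL}(\nu\|\mu)$ eigenvalues of $\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$ are smaller than $c_0$.*

*Proof* We may assume that $\Lambda=\mathrm{Id}$ and that the relative entropy is finite. If $j$ eigenvalues are below $c_0$, project onto the span of their eigenvectors. The projection of $\mu$ has density at most $L^j$. The projection of $\nu$ has differential entropy at most $\frac j2\log(2\pi ec_0)$. By data processing,

$$\mathrm{KL}(\nu\|\mu)\ge-\tfrac j2\log(2\pi ec_0)-j\log L=j.\qquad\square$$

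For $0<p<1$, define $r_x$ by $\mu(B(x,r_x))=p$. The local slope at level $p$ is

$$s_p(x)=r\,\partial_r\log\mu(B(x,r))\big|_{r=r_x}.$$

**Theorem 5** *Let $1\le R\le d$ and $e^{-R}\le p\le1/2$. For every log-concave density $\mu$ on $\mathbb R^d$ and every $A>0$,*

$$\mu\big\{x:\ s_p(x)\ge A\sqrt{dR}\big\}\le C/A.$$

*Proof* We may assume that $\mu$ is centered and $A\ge120$. Put

$$M=A\sqrt{dR}/60\ge2R,\qquad m=\lceil6M\rceil\le7M.$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Lambda$, and let $t_m=\sum_{i>m}\lambda_i$, which is zero if $m\ge d$. For $r$ an integer power of two, set

$$E_r=\{x:\ s_p(x)\ge60M,\ r\le r_x<2r\}.$$

We show that if $E_r$ has appreciable mass, then $\mu$ looks at most $m$-dimensional at scale $r$, which rules out such a large slope at most points.

*Step 1: if $\mu(E_r)\ge e^{-M}$, then $t_m\le Cr^2/A$.*

Let $0<\theta\le\theta_*:=M/(4r^2)$. Draw $X$ from $\mu(\cdot\mid E_r)$. Given $X=x$, draw $Y$ from $\mu_{x,\theta}\propto e^{-\theta|x-y|^2/2}\mu(dy)$. Write $K(\theta)=\mathbb E\,\mathrm{KL}(\mu_{X,\theta}\|\mu)$, so that $I(X;Y)\le K(\theta)$. Since $s_p(x)/r_x^2\ge2\theta_*$ on $E_r$, Lemma 2 with $\eta=1/2$ gives

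$$K(\theta)\le3R,\qquad K(\theta)+\tfrac\theta2\,\mathbb E|X-Y|^2\le R+M/2\le M. \tag{9}$$

Let $W$ be the noisy midpoint with $t=\theta$. By (2), $X$ and $Y$ are independent given $W$. Denote their conditional laws by $\nu,\nu'$ and their conditional covariances by $\Sigma,\Sigma'$. The chain rule, (3) and (9) give

$$\mathbb E\,\mathrm{KL}(\nu\|\mu)\le-\log\mu(E_r)+I(X;Y)+I(X;W\mid Y)\le2M,$$

$$\mathbb E\,\mathrm{KL}(\nu'\|\mu)\le K(\theta)+I(Y;W\mid X)\le M.$$

With probability at least $1/2$, the two relative entropies sum to at most $m$. Lemma 3 then provides orthogonal projections $P,P'$, whose coranks sum to at most $m$, such that

$$\Sigma\succeq c_0\Lambda^{1/2}P\Lambda^{1/2},\qquad \Sigma'\succeq c_0\Lambda^{1/2}P'\Lambda^{1/2}.$$

The matrix $\Lambda-P\Lambda P'$ has rank at most $m$. On this event, the Eckart–Young theorem gives

$$\operatorname{tr}(\Sigma\Sigma')\ge c_0^2\|P\Lambda P'\|_{\rm HS}^2\ge c_0^2\sum_{i>m}\lambda_i^2\ge c_0^2t_m^2/d.$$

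Let $T=\langle X-\mathbb E[X\mid W],\,Y-\mathbb E[Y\mid W]\rangle$. As in Lemma 1, $T$ is orthogonal to $H-T$ whenever $H=g(X)-|X-Y|^2/2$. Therefore

$$\mathbb E\operatorname{Var}\big(|X-Y|^2/2\mid X\big)\ge\mathbb ET^2=\mathbb E\operatorname{tr}(\Sigma\Sigma')\ge\frac{c_0^2t_m^2}{2d}.$$

The derivative of $\mathrm{KL}(\mu_{x,\theta}\|\mu)$ in $\theta$ is $\theta$ times this conditional variance. Integration gives

$$3R\ge K(\theta_*)\ge\frac{c_0^2\theta_*^2t_m^2}{4d},$$

which proves the claim.

*Step 2: $\mu(E_r)\le e^{-M}+64t_m/r^2$.*

Let $\Pi$ be the projection onto the top $\min(m,d)$ eigenvectors of $\Lambda$. Partition its range into the Voronoi cells of a maximal $r/8$-separated set, and pull this partition back to $\mathbb R^d$.

For a cell $Q$, let $Q^+$ be the union of the cells whose centers are within $9r/4$ of its center. Then $B(x,2r)\subset Q^+$ for $x\in Q$. A volume comparison shows that each cell lies in at most $37^m$ of the sets $Q^+$. Thus the cells with $\mu(Q^+)>37^me^M\mu(Q)$ have total mass at most $e^{-M}$. Discard them.

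Draw $X$ from $\mu$, and draw $Y$ from $\mu$ conditioned on the cell of $X$. Then $\mathbb E|\Pi^\perp(X-Y)|^2\le2t_m$. Discard also the points $x$ for which

$$\Pr\big(|\Pi^\perp(x-Y)|>r/4\ \big|\ X=x\big)>1/2.$$

By Markov's inequality, their mass is at most $64t_m/r^2$. For almost every remaining $x$, with cell $Q$,

$$\mu(B(x,r/2))\ge\frac{\mu(Q)}2\ge\frac{\mu(B(x,2r))}{2\cdot37^me^M}\ge e^{-28M}\mu(B(x,2r)).$$

For $x\in E_r$, however, concavity in the radius gives

$$\mu(B(x,r/2))\le\mu(B(x,r_x/2))\le p\,e^{-s_p(x)/2}\le e^{-30M}\mu(B(x,2r)).$$

Hence almost all of $E_r$ was discarded.

*Step 3: summation over scales.*

Outside a set of mass $A^{-2}$ we have $|x|^2\le A^2d\lambda_1$. For these points, $p\le1/2$ and Markov's inequality give $r_x^2\le4A^2d\lambda_1$. Projection onto the top eigenvector gives $e^{-R}\le p\le2Lr_x/\sqrt{\lambda_1}$.

Only $C(R+\log(Ad))\le C'M$ scales therefore need to be considered. By Step 1, the geometric series of the terms $t_m/r^2$, taken over scales with $\mu(E_r)\ge e^{-M}$, sums to at most $C/A$. By Step 2, the total mass is at most $A^{-2}+C'Me^{-M}+C/A$. Since $M\ge A/60$, this proves the theorem. □

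### 6.2 The MLE, MiND and IDEA estimators

Let $r_{ij}$ be the distance from the sample point $X_i$ to its $j$th neighbor. For $j\le k$, put $q_{ij}=r_{ij}/r_{i,k+1}$, and let $\hat m$ be the average of these ratios. The base IDEA estimator and the pooled MLE are

$$\hat d_{\rm IDEA}=\frac{\hat m}{1-\hat m},\qquad \hat d_{\rm MLE}=\Big(-\frac1{Nk}\sum_{i,j}\log q_{ij}\Big)^{-1}.$$

The $\mathtt{MiND}_{\mathtt{MLk}}$ estimate $\hat d_{\rm ML}$ maximizes $\sum_i\log\big(x\,q_{i1}^{x-1}(1-q_{i1}^x)^{k-1}\big)$ over $0<x\le D$.

**Corollary 1** *For each $\beta\in(0,1)$ there is a constant $C_\beta$ with the following property. Draw $N$ independent points from any log-concave density on $\mathbb R^d$, where $C_\beta k\le N\le e^{d/2}$. With probability at least $1-\beta$,*

$$\max\big(\hat d_{\rm IDEA},\ \hat d_{\rm MLE},\ \hat d_{\rm ML}/k\big)\le C_\beta\sqrt{d\log N}.$$

*Proof* Choose $i\le N$ and $j\le k$ uniformly at random. The masses $U_l=\mu(B(X_i,r_{il}))$ are the order statistics of $N-1$ uniform variables, independent of $X_i$. Hence $U_j/U_{k+1}$ is uniform on $(0,1)$, and $N^{-2}\le U_j\le1/2$ except with probability $3k/N$. Concavity gives

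$$\log(U_{k+1}/U_j)\le s_{U_j}(X_i)\,(1/q_{ij}-1).$$

Put $\gamma=\beta/6$ and $R=2\log N$, and take $C_\beta\ge3/\gamma$. Condition on $j$ and the masses, and apply Theorem 5 with $A\ge1$ so large that $C/A\le\gamma$. Except with probability $3\gamma$, the left side above is at least $\gamma$ and the slope is at most $A\sqrt{dR}$. In that case

$$1-q_{ij}\ge z/2,\qquad z=\gamma/(A\sqrt{dR}).$$

By Markov's inequality, with probability at least $1-\beta$ this holds for at least half of the pairs $(i,j)$. Then $1-\hat m\ge z/4$.

Both $\hat d_{\rm IDEA}$ and $\hat d_{\rm MLE}$ are at most $1/(1-\hat m)$, the latter because $-\log q\ge1-q$. For the third estimator, put $y_i=-x\log q_{i1}$. The derivative of the log-likelihood, multiplied by $x$, equals

$$\sum_i\Big(1-y_i+\frac{(k-1)y_i}{e^{y_i}-1}\Big)\le\sum_i(k-y_i)\le N\big(k-x(1-\hat m)\big).$$

Thus $\hat d_{\rm ML}\le k/(1-\hat m)$. □

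With $k$ fixed, these estimators need exponentially many samples to reach any fixed fraction of $d$, on every convex body.

## 7 Evaluation of the bounds

Let $\mu$ be uniform on the unit ball, and write $r^2=2(1-\rho)$ with $0<\rho<1$ fixed. Consider two balls whose boundaries meet in a sphere of radius $b$, with their centers on opposite sides of its hyperplane. Their intersection lies in a ball of radius $b$ and contains a cone over the equatorial section of that ball. Its volume is therefore $b^de^{o(d)}$ times that of the unit ball.

For $|x|\to1$, this gives $\mu(B(x,r))=(1-\rho^2)^{d/2}e^{o(d)}$. It also shows that the distance between two independent points has density $(r^2(1-r^2/4))^{d/2}e^{o(d)}$, so $\mathcal C(r)=(1-\rho^2)^{d/2}e^{o(d)}$.

Concave functions that converge to a smooth limit have convergent derivatives. At level $e^{-\alpha d}$, both $s_{\rm CD}/d$ and $s_p(X)/d$ therefore tend to $h(\alpha)$, the latter in probability. Thus Theorem 4 is asymptotically attained for every $\alpha>0$, and the order $\sqrt{dR}$ in Theorem 5 cannot be lowered.

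Table 1 evaluates Theorem 2.

**Table 1** Number of points that any dataset in $\mathbb R^d$ needs for its kernel slope to reach $\delta d$

| $\delta$ | 0.5 | 0.9 | 0.99 |
|---|---|---|---|
| $N$ at least | $1.36^d$ | $2.72^d$ | $8.28^d$ |

As an illustration only, we compare (1) with the experiments of Rozza et al. (2012, Table 3). With $N=2500$ and $k=10$, they report $\mathtt{MiND}_{\mathtt{MLk}}$ estimates of $8.42$, $13.23$ and $17.53$ on cubes of dimension $10$, $17$ and $24$. The expression $d\,h(\log(N/k)/d)$, which has no fitted parameter, gives $9.0$, $13.9$ and $18.1$.

## 8 Conclusions and future works

For the Gaussian kernel slope, underestimation in high dimension follows from one sharp inequality that holds for every dataset. The sphere has the best possible sample exponent. Among log-concave distributions, the ball has asymptotically the least biased correlation dimension, so calibration on it is conservative. The nearest neighbor estimators obey a limit of order $\sqrt{d\log N}$ on all log-concave distributions. These results concern the estimators named here, and are not lower bounds for all possible procedures.

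Two questions remain open. We have not determined the best constant in Theorem 5. If the local slope is typically at most $(1+o(1))\sqrt{8dR}$ for $1\ll R\ll d$, the ball would also be extremal for the statistic used by $\mathtt{MiND}_{\mathtt{KL}}$ in that range. Moreover, Theorems 4 and 5 are proved for flat supports, and their analogues of Theorem 3 remain to be found.

## References

Andersson, M. (2025). Concentration bounds for intrinsic dimension estimation using Gaussian kernels. arXiv:2512.04861.

Aras, E., & Courtade, T. A. (2022). Entropy inequalities and Gaussian comparisons. arXiv:2206.14182.

Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Mathematica*, *88*, 69–84.

Berry, T., & Harlim, J. (2016). Variable bandwidth diffusion kernels. *Applied and Computational Harmonic Analysis*, *40*, 68–96.

Block, A., Jia, Z., Polyanskiy, Y., & Rakhlin, A. (2021). Intrinsic dimension estimation using Wasserstein distances. arXiv:2106.04018.

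Camastra, F., & Vinciarelli, A. (2002). Estimating the intrinsic dimension of data with a fractal-based method. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, *24*, 1404–1407.

Capelli, R. (2026). Derivation of the sample-size scaling of TWO-NN intrinsic-dimension estimates from molecular dynamics trajectories. arXiv:2609.04914.

Ceruti, C., Bassis, S., Rozza, A., Lombardi, G., Casiraghi, E., & Campadelli, P. (2012). DANCo: dimensionality from angle and norm concentration. arXiv:1206.3881.

Coifman, R. R., Shkolnisky, Y., Sigworth, F. J., & Singer, A. (2008). Graph Laplacian tomography from unknown random projections. *IEEE Transactions on Image Processing*, *17*, 1891–1899.

Conforti, G., & Tamanini, L. (2021). A formula for the time derivative of the entropic cost and applications. *Journal of Functional Analysis*, *280*. arXiv:1912.10555.

Costa, M. H. M. (1985). A new entropy power inequality. *IEEE Transactions on Information Theory*, *31*, 751–760.

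Dutta, A., Dey, R., Sargsyan, D., & Cabrera, J. (2026). Bias-corrected maximum-likelihood estimation of intrinsic dimension. arXiv:2612.38040.

Eckmann, J. P., & Ruelle, D. (1992). Fundamental limitations for estimating dimensions and Lyapunov exponents in dynamical systems. *Physica D*, *56*, 185–187.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, *23*, 532–569.

Erba, V., Gherardi, M., & Rotondo, P. (2019). Intrinsic dimension estimation for locally undersampled data. *Scientific Reports*, *9*, 17133.

Federer, H. (1959). Curvature measures. *Transactions of the American Mathematical Society*, *93*, 418–491.

Grassberger, P., & Procaccia, I. (1983). Measuring the strangeness of strange attractors. *Physica D*, *9*, 189–208.

Klartag, B. (2006). On convex perturbations with a bounded isotropic constant. *Geometric and Functional Analysis*, *16*, 1274–1290.

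Klartag, B., & Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, *35*. arXiv:2412.15044.

Léonard, C. (2014). A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete and Continuous Dynamical Systems*, *34*, 1533–1574.

Levina, E., & Bickel, P. J. (2005). Maximum likelihood estimation of intrinsic dimension. *Advances in Neural Information Processing Systems*, *17*, 777–784.

MacKay, D. J. C., & Ghahramani, Z. (2005). Comments on "Maximum likelihood estimation of intrinsic dimension". Online note.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, *34*, 335–343.

Rozza, A., Lombardi, G., Ceruti, C., Casiraghi, E., & Campadelli, P. (2012). Novel high intrinsic dimensionality estimators. *Machine Learning*, *89*, 37–65.

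Smith, L. A. (1988). Intrinsic limits on dimension calculations. *Physics Letters A*, *133*, 283–288.

Villani, C. (2000). A short proof of the "concavity of entropy power". *IEEE Transactions on Information Theory*, *46*, 1695–1696.

Zou, J., Chen, J., Özgür, A., & Wang, J. (2026). A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. arXiv:2610.25041.
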